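# Why Does In-Context Search Succeed? A Short Proof of the Early-Reflection Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context search, a language model attempts a problem repeatedly and downweights the steps that its reflections flag as wrong. Wolf, Wies and Shashua (2026) showed that polynomially many attempts suffice when reflection has a fair chance of finding the earliest error. We give a three-step proof of their theorem that needs no auxiliary lemmas and no concentration theorem beyond Markov's inequality. Each attempt receives a score. A run of failures can collect only a bounded total, while every attempt earns a fixed amount in expectation. The resulting bound is explicit, allows any number of correct solutions, and improves the confidence term from $p_r^{-2}\log(1/\delta)$ to the optimal order $p_r^{-1}\log(1/\delta)$. The extensions to false positives and delayed reflection take a few more lines each.

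## 1 Introduction

Large reasoning models often solve a problem by writing an attempt, criticizing it, and trying again with the failure still in context. Wolf, Wies and Shashua (2026), hereafter WWS, model this behavior as repeated sampling from a tree of reasoning steps, with depth $n$ and branching factor $W$. The base model continues a correct prefix correctly with probability at least $\gamma$. Once a first error has been made $m_r$ times, reflection locates it with probability at least $p_r$. Each flag lowers the logit of the flagged step by $\eta$.

Their main theorem (Theorem 4.3, stated for $k$ correct traces in their Appendix C) says that, with probability at least $1-\delta$, a correct trace appears within

$$
\widetilde O\!\left(knWm_r+\frac{knW}{p_r\eta}\log\frac1\gamma+\frac1{p_r^2}\log\frac1\delta\right)\tag{1}
$$

rounds. Independent sampling may need about $\gamma^{-n}$ rounds.

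The original proof fixes a time horizon and suppresses every wrong turn so strongly that, with high probability, none returns before the horizon. It then counts accurate reflections by applying the Azuma–Hoeffding inequality along a random subsequence of rounds. The suppression level and the horizon depend on each other, so a last step solves an implicit inequality. Four lemmas support the argument.

We observe that suppressed errors can be allowed to return. If they occur with probability at most $p_r/2$ per round, they cost at most half of the expected progress that reflection guarantees. This level of suppression involves neither the horizon nor $\delta$, which removes the no-return event and the implicit inequality. We also award a score of $p_r$ to each round in which reflection has no guarantee yet. All rounds can then be treated alike, which removes the random subsequence.

Our contributions are:

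- A short, self-contained proof of the main theorem of WWS, with explicit constants and a better dependence on $\delta$ (Theorem 4.2, proved in Appendix B).
- Proofs of its two robustness extensions by the same argument. The one for delayed reflection needs no induction over subtrees.

## 2 Related Work

**Search in reasoning models:** The model and the theorem are due to WWS, who build on the search-based view of Shalev-Shwartz and Shashua (2025). Theirs is the only earlier proof we know of. We keep, and rederive, three of its observations: there are at most $knW$ possible first errors, each accounts for at most $m_r$ rounds without a reflection guarantee, and the softmax denominator at a correct prefix is always at least $\gamma$. Botta et al. (2025) and Rohatgi et al. (2025) study generation with verifiers and backtracking under different feedback models.

**Exploration in reinforcement learning:** The analyses of $E^3$ (Kearns and Singh, 2002) and R-max (Brafman and Tennenholtz, 2002) show that an agent either performs well or has a fair chance of advancing one of finitely many capped counters; see also Strehl et al. (2009). Our score applies this explore-or-exploit idea to in-context search.

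**Drift analysis:** Turning expected progress into a tail bound through an exponential moment is a standard form of Chernoff's method (Hajek, 1982; Kötzing, 2016). Our contribution is the choice of score and threshold for which a single such calculation proves the whole theorem.

## 3 In-Context Search as a Process on a Tree

We restate the framework of WWS for a fixed problem. All logarithms are natural.

### 3.1 The Base Model

Prefixes of reasoning traces form a rooted tree of depth at most $n$, in which every node has at most $W$ children. A *trace* is a root-to-leaf path, and $k\ge1$ of the traces are correct. A node is *correct* if it lies on a correct trace. The base model moves from a node $u$ to its child $v$ with probability $q_0(v\mid u)$.

**Assumption 3.1 ($\gamma$-local support).** At every correct node other than a leaf, the correct children have total base probability at least $\gamma\in(0,1]$.

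An *exit* is an incorrect child of a correct node. Every incorrect trace passes through exactly one exit, its earliest incorrect prefix. At most $kn$ correct nodes have children, so there are at most $knW$ exits.

### 3.2 Reflection

Round $t$ produces a trace $\omega_t$. The search stops at the first round $\tau$ whose trace is correct. After a failure, reflection *flags* a transition of $\omega_t$, which we identify with the node that it enters. The history $\mathcal C_t$ records the first $t$ rounds, and $\mathbb E_t$ denotes expectation given $\mathcal C_{t-1}$.

**Definition 3.2 (Adaptive reflection).** Fix $p_r\in(0,1]$ and an integer $m_r\ge0$. A failed round is *eligible* if its exit was used in at least $m_r$ earlier rounds. Let $I_t$ indicate that round $t$ is an eligible failure, and let $Z_t$ indicate that round $t$ fails and flags its exit. The flagged node is always the exit or a later node of the trace, and an eligible round flags its exit with probability at least $p_r$:

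$$
\mathbb E_t[I_tZ_t]\ \ge\ p_r\,\mathbb E_t[I_t].\tag{2}
$$

Condition (2) asks for accuracy only on average over eligible traces. In particular, it holds if the guarantee is given for each such trace separately.

### 3.3 Reweighting and Restarts

**Definition 3.3 (In-context reweighting).** Let $N_t(v)$ be the number of flags on $v$ before round $t$, and let $\eta>0$. New steps in round $t$ are drawn from

$$
q_t(v\mid u)=\frac{q_0(v\mid u)\,e^{-\eta N_t(v)}}{\sum_{w\text{ child of }u}q_0(w\mid u)\,e^{-\eta N_t(w)}}.\tag{3}
$$

**Assumption 3.4 (Contextual reachability).** Each round starts from the root, or from a prefix in the history that contains no flagged node. It extends that prefix to a leaf using (3).

The choice of restart prefix is otherwise arbitrary, and the prefix may be incorrect.

## 4 How Many Attempts Are Needed?

### 4.1 Unavoidable Costs

Two small examples show what any upper bound must include.

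**Proposition 4.1 (Lower bounds).** The following instances of Section 3 exist, with $k=1$, $W=2$, $m_r=0$ and any $\eta>0$.

1. For even $n$, $\gamma<1$ and $p_r=1$, an instance with $\Pr[\tau\le n/2]\le (n/2)\gamma^{n/2}$.
2. For $n=2$ and $\gamma\le p_r\le1/2$, an instance with $\Pr[\tau>T]\ge e^{-4p_rT}$ for every $T$.

Thus strong updates cannot remove the linear cost in depth, and confidence $1-\delta$ can cost $\Omega(p_r^{-1}\log(1/\delta))$ rounds. The proof is in Appendix C. The upper bound does not use this proposition.

### 4.2 The Success Guarantee

Call an exit *spent* once it has collected $L$ flags, with $L$ as below. A round makes progress if it succeeds, uses up one of the $m_r$ ineligible visits to an exit, or flags an exit that is not spent. The last two kinds of progress are in limited supply, and spent exits are too unlikely to delay progress for long.

**Theorem 4.2 (Efficient search under early reflection).** In the setting of Section 3, let $\delta\in(0,1)$ and put

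$$
L=\left\lceil\frac1\eta\log\frac{2n}{p_r\gamma}\right\rceil,
\qquad
T_*=3knW\left(m_r+\frac{L}{p_r}\right)+\frac4{p_r}\log\frac1\delta .\tag{4}
$$

With probability at least $1-\delta$, a correct trace is sampled within $\lceil T_*\rceil$ rounds.

The proof is in Appendix B.

**Corollary (The bound of WWS).** Theorem 4.2 holds for all parameter values. The shorthand (1) presupposes that $\eta$ is bounded and that $\gamma$ is bounded away from $1$ (see Remark 4.3). In that case
$$L=O\!\left(\frac1\eta\,\log\frac1\gamma\,\log\frac{2n}{p_r}\right),$$
so (4) gives (1). The only hidden factor is $\log(2n/p_r)$, on the middle term, and $p_r^{-2}$ improves to $p_r^{-1}$.

**Remark 4.3 (Comparison for all parameters).** Some such convention is needed for (1) to be true. For fixed $\delta$, take Proposition 4.1(1) with $(\gamma,\eta)=(1/2,n)$ or $(e^{-1/\sqrt n},1)$. More than $n/2$ rounds are needed with probability tending to one, while (1) would read $\widetilde O(1)$ or $\widetilde O(\sqrt n)$.

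The explicit bounds can be compared without any convention. Appendix C of WWS requires a horizon $\overline T\ge1$ with

$$
\overline T\ge knW\left(m_r+\frac2{p_r\eta}\log\frac{2\overline TknW}{\delta\gamma}\right)+\frac8{p_r^2}\log\frac2\delta .
$$

Any such horizon is at least $1/p_r$, and therefore $T_*\le3\overline T+3knW/p_r$. The last term comes from rounding the number of flags up to an integer, which WWS omit. Their horizon also contains the product $\frac{knW}{p_r\eta}\log\frac1\delta$. In (4), the dependence on $\delta$ is purely additive, as (1) asserts.

**Extensions and robustness.** The same argument covers both variants considered by WWS.

- **False positives.** If each correct node may be flagged up to $d$ times, replace $L$ by $L+d$ in $T_*$ (Appendix D).
- **Delayed reflection.** Under their assumptions for a delay of at most $\Delta_r$ steps, replace $L$ by $L\sum_{j=0}^{\Delta_r}W^j$ in $T_*$ (Appendix E).

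## 5 Discussion

The efficiency of in-context search rests on two facts: there are few ways to leave the correct traces, and the ways that have been flagged often are jointly unlikely in any single round. The proof uses the update rule only to establish the second fact. The bound (4) therefore holds for any sampler that, given any history, passes through a spent exit with probability at most $p_r/2$. It would be interesting to measure this one-round quantity in trained models.

## Appendix A. Limitations

**Assumptions:** We inherit the idealized model of WWS and make no empirical claim about it. They write the reflection guarantee as $\mathbb E[Z_t\mid\mathcal C_{t-1}]\ge p_r$ on eligible rounds. Since eligibility depends on $\omega_t$, condition (2) makes the conditioning on eligibility explicit. One could instead read their condition as $\mathbb E_t[Z_t]\ge p_r$ whenever an eligible round is possible. Inequality (6) below, and with it the theorem, holds under that reading too: use $X_t\ge Z_t-S_t$ when an eligible round is possible, and $X_t\ge p_r$ otherwise.

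**Theoretical results:** The confidence term in (4) is optimal up to a constant factor. We do not claim that the remaining terms are jointly optimal.

## Appendix B. Proof of Theorem 4.2

An exit $v$ is *spent* in round $t$ if $N_t(v)\ge L$. Let $S_t$ indicate that $\omega_t$ passes through a spent exit. For $t>\tau$, set $I_t=Z_t=S_t=0$. Give round $t$ the score

$$
X_t=\max\{\,p_r(1-I_t),\ Z_t-S_t\,\}\in[0,1],
$$

and let $T=\lceil T_*\rceil$.

**Step 1: Failures have bounded total score.** Suppose that $\tau>T$, and consider those of the first $T$ rounds whose exit is a given node $v$. At most $m_r$ of them are ineligible. At most $L$ of them have $Z_t-S_t=1$, because each such round raises the flag count of $v$ from a value below $L$. These rounds therefore score at most $p_rm_r+L$ in total. Summing over exits gives

$$
\tau>T\quad\Longrightarrow\quad\sum_{t=1}^TX_t\le B:=knW(p_rm_r+L).\tag{5}
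$$

**Step 2: Each round has expected score at least $p_r/2$.** Correct nodes are never flagged, so at a correct node the denominator of (3) is at least $\gamma$. The spent children of that node thus have total probability at most $e^{-\eta L}/\gamma\le p_r/(2n)$. The restart prefix contains no flagged node and $L\ge1$, so a spent exit can be entered only in one of the at most $n$ newly sampled steps. Hence $\mathbb E_t[S_t]\le p_r/2$.

For either value of $I_t$ we have $X_t\ge p_r(1-I_t)+I_tZ_t-S_t$. By (2),

$$
\mathbb E_t[X_t]\ \ge\ p_r-\mathbb E_t[S_t]\ \ge\ p_r/2.\tag{6}
$$

**Step 3: Markov's inequality.** By convexity, $2^{-x}\le1-x/2$ on $[0,1]$. So (6) gives $\mathbb E_t[2^{-X_t}]\le1-p_r/4\le e^{-p_r/4}$. Using (5) and then conditioning on one round at a time,

$$
\Pr[\tau>T]\ \le\ 2^B\,\mathbb E\big[2^{-(X_1+\dots+X_T)}\big]\ \le\ 2^Be^{-p_rT/4}\ \le\ \delta .
$$

The last inequality holds because $p_rT/4\ge\frac34B+\log\frac1\delta$ and $\log2<\frac34$. $\qquad\blacksquare$

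## Appendix C. Proof of Proposition 4.1

In both instances, every round starts from the root.

1. Take the complete binary tree of depth $n$ with one correct trace, each step of which has base probability $\gamma$. Before any of the first $n/2$ rounds, fewer than $n/2$ of the $n$ exits have been flagged. At least $n/2$ correct steps therefore still have probability $\gamma$, and the round succeeds with probability at most $\gamma^{n/2}$. A union bound gives the claim.

2. Give the root a correct child of base probability $\gamma$ and one exit, each with a single leaf below it. After a failure, flag the exit with probability $p_r$ and its leaf otherwise. The distribution at the root is unchanged until the exit is flagged. The first $T$ rounds thus all fail without flagging the exit with probability
$$\big((1-\gamma)(1-p_r)\big)^T\ge(1-p_r)^{2T}\ge e^{-4p_rT}.\qquad\blacksquare$$

## Appendix D. False Positives in Reflection

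**Theorem D.1.** Modify Definition 3.2 so that reflection may flag any transition of a failed trace, provided that (2) holds and no correct node is flagged more than $d$ times, for an integer $d\ge0$. Then Theorem 4.2 holds with $L+d$ in place of $L$ in $T_*$.

*Proof.* Call an exit spent once it has $L+d$ flags. At a correct node, the denominator of (3) is at least $\gamma e^{-\eta d}$, and the numerators of the spent children sum to at most $e^{-\eta(L+d)}$. The ratio is again at most $p_r/(2n)$. The rest of Appendix B applies with $L+d$ in place of $L$. $\qquad\blacksquare$

## Appendix E. Delayed Reflections

Call a reflection *useful* if it flags the exit of the trace or a node at most $\Delta_r$ levels below it. In this appendix, $Z_t$ indicates a useful reflection. Put $D=\sum_{j=0}^{\Delta_r}W^j$.

**Theorem E.1.** Assume the setting of Section 3, with (2) holding for the new $Z_t$. Suppose also that:

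1. (Uniform support) Every transition has base probability at least $\gamma$.
2. (Upward propagation) Once every child of an incorrect node has been flagged, no useful reflection flags any of those children again.

Then Theorem 4.2 holds with $DL$ in place of $L$ in $T_*$.

These are the assumptions of Appendix I of WWS. As in their proof, a child counts as eliminated once it has been flagged.

*Proof.* Call a node spent if it has at least $L$ flags and has an unflagged sibling. Let $S_t$ indicate that $\omega_t$ contains a spent node, and define $X_t$ as before. At a node with a spent child, the unflagged child keeps the denominator of (3) at least $\gamma$. Step 2 is therefore unchanged.

Suppose that $Z_t-S_t=1$, and let $v$ be the node flagged in round $t$. At the start of that round, the parent of $v$ has an unflagged child. If the parent is correct, any correct child will do. Otherwise, one exists by upward propagation. Either this child is $v$ itself, or $v$ has an unflagged sibling and is not spent. In both cases $N_t(v)<L$.

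For a given exit there are at most $D$ possible nodes $v$, so at most $DL$ rounds with that exit have $Z_t-S_t=1$. Step 1 now holds with $B=knW(p_rm_r+DL)$, and Step 3 completes the proof. $\qquad\blacksquare$
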